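# The largest linear space containing the identity on which the $P_2'$ and $P_2$-properties coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrashekaran, Parthasarathy and Vetrivel proved that the $P_2'$ and $P_2$-properties coincide on the $n^2$-dimensional space of Lyapunov transformations of $S^n$. We determine how far this extends among linear spaces of transformations that contain the identity. With $N=n(n+1)/2$, the largest possible dimension is $N(N+1)/2$. Exactly one space attains it, namely the sums of a Lyapunov and a skew-adjoint transformation. For any self-dual cone of dimension $N$, the same bound holds for spaces that contain the identity and on which $P_2'$ implies global unique solvability. It is attained if and only if the cone is symmetric, and we find all the spaces that attain it.

*AMS classification:* 90C33, 15A30, 17C20

*Keywords:* Semidefinite linear complementarity problem; $P_2'$-property; $P_2$-property; Lyapunov transformation; symmetric cone

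## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. For a linear map $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem asks for a matrix $X$ with
$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0 .$$
If there is exactly one solution for each $Q$, then $L$ has the *GUS-property*. A sufficient condition, due to Gowda and Song [6], is the *$P_2$-property*:
$$[X\succeq0,\ Y\succeq0,\ (X-Y)L(X-Y)(X+Y)\preceq0]\ \Rightarrow\ X=Y .$$
Chandrashekaran, Parthasarathy and Vetrivel [1] called the case $Y=0$ of this condition the *$P_2'$-property*. They showed that it is weaker than $P_2$ in general, and equivalent to $P_2$ for

(i) the Lyapunov transformations $L_A(X)=AX+XA^T$;

(ii) the multiplicative transformations $X\mapsto AXA^T$;

(iii) the Stein transformations $X\mapsto X-AXA^T$ with $A$ normal.

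Jeyaraman and Vetrivel [7] carried the property over to Euclidean Jordan algebras. They compared it with copositivity for Lyapunov-like, normal $Z$- and cone invariant transformations.

These papers treat particular families. We ask how large a linear space containing the identity, such as (i), can be if the two properties agree on it. We know of no earlier bound. Put $N=n(n+1)/2$ and
$$\mathcal E=\{L_A+W:\ A\in\mathbb R^{n\times n},\ W:S^n\to S^n\text{ skew-adjoint}\}.$$
This space has dimension $N(N+1)/2\sim n^4/8$, and the equivalence extends to it easily. Theorem 5.1 shows that *every other* space of at least this dimension that contains the identity has a member with the $P_2'$-property and without the GUS-property. For $n\ge3$ this member can even be taken singular. Moreover, $\mathcal E$ contains every linear extension of the family (i) on which the equivalence holds.

We solve the corresponding problem, with GUS in place of $P_2$, for every self-dual cone. The dimension bound has a short proof, and the work lies in the case of equality. Equality forces the cone to be symmetric (Theorem 2.2), and the extremal spaces then have an explicit block triangular form (Theorem 4.2).

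The answer resembles Gerstenhaber's theorem on spaces of nilpotent matrices [5] and its extension to spaces of matrices without nonzero eigenvalues in the ground field, due to Quinlan [10] and de Seguins Pazzis (see [2]). In particular, block triangular spaces built from skew-symmetric matrices are also the extremal ones in [2]. Our proofs do not use those results.

### 1.1. Preliminaries

Throughout, $V$ is a real inner product space of dimension $N$, and $K=K^*$ is a self-dual cone in $V$. For a linear map $L$ on $V$, put $L^\pm=(L\pm L^*)/2$. For a subspace $Y$, let $L[Y]$ be the compression of $L$ to $Y$, that is, its restriction followed by the orthogonal projection onto $Y$.

The problem $LCP(L,q)$ asks for $x\in K$ whose *slack* $Lx+q$ lies in $K$ and is orthogonal to $x$. The GUS-property is defined as before. We call $L$ *strictly copositive* if $\langle Lx,x\rangle>0$ for all nonzero $x\in K$, and *strongly monotone* if this holds for all nonzero $x\in V$.

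**Definition 1.1.** Let $F(x)$ be the smallest face of $K$ containing $x$. Then $L$ has the *$P_2'$-property* if
$$[x\in K,\ \langle Lx,v\rangle\le0\text{ for all }v\in F(x)]\ \Rightarrow\ x=0 .$$

On $S^n$ this is the definition of [1], because $F(X)$ is generated by the matrices $uu^T$ with $u$ in the range of $X$. Strict copositivity implies $P_2'$, as one sees by taking $v=x$. In the other direction, $P_2'$ implies $\langle Lx,x\rangle>0$ whenever $x$ spans an extreme ray.

**Definition 1.2.** A linear space $\mathcal L$ of transformations of $V$ with $I\in\mathcal L$ is

(i) *admissible* if each member with the $P_2'$-property has the GUS-property;

(ii) *regular* if each strictly copositive member is invertible.

Admissible spaces are regular. Indeed, if $Lz=0$ and $f\in\operatorname{int}K$, then $f+tz$ solves $LCP(L,-Lf)$ for all small $t$.

We need the following known results.

**Theorem 1.1.**

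(i) [9, 6] *On $S^n$, strong monotonicity implies $P_2$, and $P_2$ implies GUS.*

(ii) [3, Theorem 2.3.3] *For every $K$, strong monotonicity implies GUS.*

(iii) [8] *If $f\in\operatorname{int}K$ and zero is the only solution of $LCP(L,0)$ and of $LCP(L,f)$, then $LCP(L,q)$ is solvable for all $q$.*

**Theorem 1.2** [12]. *If $\langle Mx,y\rangle\ge0$ for all orthogonal $x,y\in K$, then $e^{tM}K\subseteq K$ for all $t\geq0$.*

**Theorem 1.3** [11, Theorem 25.6]. *Let $g:V\to\mathbb R$ be concave. Its superdifferential at $y$ is the closed convex hull of all limits of sequences $\nabla g(v_k)$, where $v_k\to y$ and $g$ is differentiable at each $v_k$.*

#### 1.1.1. Symmetric cones

The cone $K$ is *symmetric* if its linear automorphisms act transitively on $\operatorname{int}K$. In that case, by the Koecher–Vinberg theorem [4, Theorem III.3.1], $K$ is the cone of squares of a Euclidean Jordan product on $V$, and the *Jordan multiplications* $T_av=a\circ v$ are self-adjoint. Write $e$ for the unit and $\mathcal T=\{T_a:a\in V\}$. On $S^n$ we have $T_A=\frac12L_A$ for $A\in S^n$, and the primitive idempotents are the matrices $uu^T$ with $\|u\|=1$.

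We use these standard facts [4, Chapters III and IV].

(J1) Every $v$ can be written $\sum\lambda_ic_i$, with orthogonal primitive idempotents $c_i$ that sum to $e$. It lies in $K$ exactly when all $\lambda_i\ge0$. Primitive idempotents span extreme rays of $K$.

(J2) For an idempotent $c$, the map $T_{e-c}$ is positive semidefinite. Its kernel $V(c)$ is a subalgebra with unit $c$ and with cone of squares $K\cap V(c)=K\cap(e-c)^\perp$. If $c$ is primitive, then $V(c)=\mathbb Rc$.

(J3) For orthogonal primitive idempotents $x,y$, there is an orthogonal decomposition $V(x+y)=\mathbb Rx\oplus\mathbb Ry\oplus V_{xy}$. On the three summands, $T_x$ acts as $1,0,\frac12$ and $T_y$ acts as $0,1,\frac12$.

(J4) $V$ is an orthogonal sum of simple ideals $V_1,\dots,V_m$, the cone $K$ is the sum of their cones, and each primitive idempotent lies in one ideal. In a simple algebra the primitive idempotents form a connected set, every $V_{xy}$ is nonzero, and $V(c)$ is simple for $c\ne0$.

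The next lemma is the self-adjoint case of the representation of Lyapunov-like transformations [13].

**Lemma 1.4.** *Let $K$ be symmetric and $H$ self-adjoint. If $\langle Hx,y\rangle=0$ for all orthogonal primitive idempotents $x,y$, then $H=T_{He}$.*

**Proof.** For $v=\sum\lambda_ic_i$ as in (J1),
$$\langle Hv,v\rangle=\sum\lambda_i^2\langle Hc_i,c_i\rangle=\sum\lambda_i^2\langle He,c_i\rangle=\langle He,v^2\rangle=\langle T_{He}v,v\rangle.\qquad\square$$

Since $\langle T_av,v\rangle=\sum\lambda_i^2\langle T_ac_i,c_i\rangle$, we also have
$$\langle T_ac,c\rangle>0\text{ for all primitive idempotents }c\ \Rightarrow\ T_a\succ0. \tag{1}$$

## 2. Spaces of self-adjoint transformations

In this section $K$ is an arbitrary self-dual cone.

**Lemma 2.1.** *Let $\mathcal L$ be regular, and let $\mathcal H$ be the space of its self-adjoint members.*

(i) *The smallest and largest eigenvalues of each $H\in\mathcal H$ have eigenvectors in $K$.*

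(ii) *Let $f\in\operatorname{int}K$. If $H\in\mathcal H$ and $Hf\in K$, then $H\succeq0$. The map $H\mapsto Hf$ is injective on $\mathcal H$.*

(iii) *$\dim\mathcal H\le N$ and $\dim\mathcal L\le N(N+1)/2$. If equality holds in the second bound, then $\dim\mathcal H=N$ and every skew-adjoint map is $M^-$ for some $M\in\mathcal L$.*

**Proof.** Let $\lambda$ be the smallest eigenvalue of $H$. The map $H-\lambda I\in\mathcal L$ is singular, so it is not strictly copositive. As it is positive semidefinite, it annihilates a nonzero $x\in K$. Applying this to $\pm H$ gives (i).

If $Hf\in K$, then $\lambda\langle x,f\rangle=\langle x,Hf\rangle\ge0$, so $\lambda\ge0$. If $Hf=0$, this applies to $\pm H$, so $H=0$. This proves (ii).

The map $M\mapsto M^-$ on $\mathcal L$ has kernel $\mathcal H$ and rank at most $N(N-1)/2$. Together with (ii), this gives (iii). $\square$

**Theorem 2.2.** *For a self-dual cone $K$ of dimension $N$, the following are equivalent.*

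(i) *$K$ is symmetric.*

(ii) *Some $N$-dimensional space of self-adjoint maps contains $I$ and has all its strictly copositive members positive definite.*

(iii) *Some $N$-dimensional space $\mathcal H$ of self-adjoint maps is regular.*

*In that case $\mathcal T$ is the only space as in* (ii) *or* (iii).

**Proof.** (i) $\Rightarrow$ (ii) follows from (1), and (ii) $\Rightarrow$ (iii) is clear. Assume (iii). By Lemma 2.1, evaluation at any interior point of $K$ is a bijection $\mathcal H\to V$. Fix $f\in\operatorname{int}K$.

*Step 1. For orthogonal $x,y\in K$, there is $H\in\mathcal H$ with $0\preceq H\preceq I$, $Hx=x$ and $Hy=0$.*

For $\varepsilon>0$, choose $H_\varepsilon\in\mathcal H$ with $H_\varepsilon(x+y+\varepsilon f)=x$. Both $H_\varepsilon$ and $I-H_\varepsilon$ send the interior point $x+y+\varepsilon f$ into $K$. Hence $0\preceq H_\varepsilon\preceq I$ by Lemma 2.1(ii). A limit point $H$ as $\varepsilon\to0$ satisfies $H(x+y)=x$ and $(I-H)(x+y)=y$. Therefore
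$$\langle H(I-H)(x+y),x+y\rangle=\langle y,x\rangle=0 .$$
Since $H(I-H)\succeq0$, we get $Hy=H(I-H)(x+y)=0$, and then $Hx=x$.

*Step 2. If $y\in K$ and $K\cap y^\perp=\mathbb R_+x$ with $x\neq0$, then $\langle Mx,y\rangle=0$ for all $M\in\mathcal H$.*

Take $H$ from Step 1. For $t>0$, let $\lambda_t$ be the largest eigenvalue of $H+tM$, and let $x_t\in K$ be a unit eigenvector for it. Then $\lambda_t\to1$ as $t\to0$. Because $Hy=0$,
$$t\langle Mx_t,y\rangle=\lambda_t\langle x_t,y\rangle\ge0$$
for small $t$. In particular $\langle x_t,y\rangle\to0$, which forces $x_t\to x/\|x\|$. Dividing by $t$ and passing to the limit gives $\langle Mx,y\rangle\ge0$. The same holds for $-M$.

*Step 3. $\langle Mx,y\rangle=0$ for all $M\in\mathcal H$ and all orthogonal $x,y\in K$.*

The set $B=\{x\in K:\langle x,f\rangle=1\}$ is compact and convex. Put $g(v)=\min_{x\in B}\langle x,v\rangle$. By self-duality, $v-g(v)f\in K$. The superdifferential of $g$ at $v$ is the set of minimizers, which is $B\cap(v-g(v)f)^\perp$. Where $g$ is differentiable this set is a single point, so Step 2 gives
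$$\langle M\nabla g(v),\,v-g(v)f\rangle=0 .$$
Now let $x\in B$ and $y\in K$ be orthogonal. Then $g(y)=0$, and $x$ is a supergradient at $y$. Every limit $x'$ of gradients $\nabla g(v_k)$ with $v_k\to y$ satisfies $\langle Mx',y\rangle=0$. By Theorem 1.3, so does $x$.

*Step 4.* By Theorem 1.2 applied to $\pm M$, each $e^M$ with $M\in\mathcal H$ is an automorphism of $K$. For $v\in\operatorname{int}K$, the map $M\mapsto e^Mv$ has the bijective derivative $M\mapsto Mv$ at zero. So every orbit of the automorphism group in $\operatorname{int}K$ is open. Since $\operatorname{int}K$ is connected, there is only one orbit, and $K$ is symmetric. Step 3 and Lemma 1.4 give $\mathcal H\subseteq\mathcal T$, and the dimensions agree. $\square$

## 3. Spaces containing the Jordan multiplications

In this section $K$ is symmetric. We obtain restrictions on $M^+$ for each member $M$ of a regular space containing $\mathcal T$. The first lemma reduces the problem to subalgebras.

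**Lemma 3.1.** *Let $\mathcal L\supseteq\mathcal T$ be regular, and let $U=V(c)$ for a nonzero idempotent $c$. Suppose that $L\in\mathcal L$ and that $L[U]$ is strictly copositive on $K\cap U$.*

(i) *We have $\det L[U]\ge0$.*

(ii) *If $\mathcal L$ is admissible and $y\in U$ is a primitive idempotent, then $\det L[U\cap y^\perp]\ge0$.*

**Proof.** The map $L_s=L+sT_{e-c}\in\mathcal L$ is strictly copositive for all large $s$. Otherwise there are $s_k\to\infty$ and unit vectors $v_k\in K$ with $\langle L_{s_k}v_k,v_k\rangle\le0$. A limit point $v$ would lie in $K\cap U$ and satisfy $\langle Lv,v\rangle\le0$, contrary to the hypothesis.

For large $s$, the segment from $I$ to $L_s$ thus consists of strictly copositive members of $\mathcal L$. These are invertible, so $\det L_s>0$.

Let $Y$ be a subspace containing $U^\perp$. Expanding along $Y=(U\cap Y)\oplus U^\perp$ gives
$$\det L_s[Y]=s^{\dim U^\perp}\bigl(\kappa\det L[U\cap Y]+o(1)\bigr),\qquad \kappa=\det T_{e-c}[U^\perp]>0 .$$
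Taking $Y=V$ proves (i).

Suppose that (ii) fails. Take $Y=y^\perp$ and fix a large $s$. By Cramer's rule, $\xi=L_s^{-1}y$ satisfies
$$\langle\xi,y\rangle=\|y\|^2\,\frac{\det L_s[y^\perp]}{\det L_s}<0 .$$
The functional $\langle e-y,\cdot\rangle$ is nonnegative on $K$ and vanishes there only on $\mathbb R_+y$, while $\langle-\xi,y\rangle>0$. By compactness, $p=r(e-y)$ satisfies $p-\xi\in K^*=K$ for large $r$. Then $LCP(L_s,\,y-L_sp)$ has the solution $p$ with slack $y$, and the solution $p-\xi$ with slack $0$. This contradicts admissibility. $\square$

The obstruction $\langle L_s^{-1}y,y\rangle<0$ used here is familiar from the second-order cone; compare [14].

**Lemma 3.2.** *Let $x,y$ be orthogonal primitive idempotents and $U=V(x+y)$. Let $S_k\to S$ be self-adjoint maps on $U$ with $\langle Sx,y\rangle>0$, and let $\xi_k\to x$ with $\xi_k\in U\setminus K$. Then for each large $k$ there is $a\in U$ such that $S_k+T_a[U]$ is positive semidefinite with kernel $\mathbb R\xi_k$. This map is strictly copositive on $K\cap U$.*

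**Proof.** We work in the rank two algebra $U$, where $x$ has the distinct eigenvalues $1$ and $0$. For large $k$, the vector $\xi_k$ is a positive multiple of $\eta_k=x_k-\varepsilon_ky_k$, where $x_k\to x$ and $y_k\to y$ are orthogonal primitive idempotents and $\varepsilon_k\to0$. Since $\xi_k\notin K$, we have $\varepsilon_k>0$.

By (J3), $T_{\eta_k}$ acts on $\mathbb Rx_k$, $\mathbb Ry_k$ and $V_{x_ky_k}$ as $1$, $-\varepsilon_k$ and $(1-\varepsilon_k)/2$. Hence
$$a_k:=-T_{\eta_k}^{-1}S_k\eta_k=t_ky_k+b_k,\qquad t_k=\frac{\langle S_k\eta_k,y_k\rangle}{\varepsilon_k\|y_k\|^2}\to+\infty ,$$
with $b_k$ bounded.

The self-adjoint map $H_k=S_k+T_{a_k}$ annihilates $\eta_k$, because $T_{a_k}\eta_k=T_{\eta_k}a_k$. For $v\in U\cap x_k^\perp$ we have $\langle T_{y_k}v,v\rangle\ge\frac12\|v\|^2$. So for large $k$, $H_k$ is positive definite on this hyperplane, which is complementary to $\mathbb R\eta_k$. This proves the first assertion.

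Finally, $\xi_k\notin K$ by assumption, and $-\xi_k\notin K$ because $\langle\xi_k,x\rangle>0$. So the kernel meets $K$ only at zero. $\square$

**Theorem 3.3.** *Let $\mathcal L\supseteq\mathcal T$ be regular, let $M\in\mathcal L$, and let $x,y$ be orthogonal primitive idempotents. Then $\langle M^+x,y\rangle=0$ in each of the following cases.*

(i) *$\mathcal L$ is admissible, $V_{xy}\ne0$, and $M^-[\mathbb Rx\oplus V_{xy}]=0$.*

(ii) *$\dim\mathcal L=N(N+1)/2$ and $M^-x=0$.*

**Proof.** Suppose not. Changing the sign of $M$ if necessary, assume $\langle M^+x,y\rangle>0$. Put $U=V(x+y)$.

(i) Choose a nonzero $z\in V_{xy}$ and put $\xi_k=x+z/k$. Then $\xi_k\perp y$ but $y\circ\xi_k\ne0$, so $\xi_k\notin K$ by (J2). Lemma 3.2 gives $k$ and $a$ such that $H=(M^++T_a)[U]$ is strictly copositive and positive semidefinite, with kernel $\mathbb R\xi_k$.

For small $\delta>0$, the map $L=M+T_a-\delta I$ has a strictly copositive compression to $U$. The space $Y=U\cap y^\perp=\mathbb Rx\oplus V_{xy}$ contains $\xi_k$, and $L[Y]=H[Y]-\delta I$. This map has one negative eigenvalue, and its other eigenvalues are positive. That contradicts Lemma 3.1(ii).

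(ii) By Lemma 2.1(iii), there is a linear map $R$ from the skew-adjoint maps to $\mathcal L$ with $R(W)^-=W$. Put $\xi_k=x-y/k\notin K$, and let $P_k$ be the orthogonal projection of $V$ onto $\xi_k^\perp$. Since $M^-$ is skew-adjoint and annihilates $x$, we have $P_kM^-P_k\to M^-$. Hence
$$M_k=M+R(P_kM^-P_k-M^-)\in\mathcal L$$
satisfies $M_k\to M$ and $M_k^-\xi_k=0$.

Apply Lemma 3.2 with $S_k=M_k^+[U]$, and fix a large $k$ and the corresponding $a$. Both the self-adjoint and the skew-adjoint part of $(M_k+T_a)[U]$ annihilate $\xi_k$. So this map has the form $0\oplus G$ on $\mathbb R\xi_k\oplus(U\cap\xi_k^\perp)$, with $G$ strongly monotone. For small $\delta>0$, the map $(M_k+T_a-\delta I)[U]$ is strictly copositive and has determinant $-\delta\det(G-\delta I)<0$. That contradicts Lemma 3.1(i). $\square$

## 4. Spaces of the largest dimension

Let $K$ be self-dual, and let $\mathcal L$ be a regular space of dimension $N(N+1)/2$. By Lemma 2.1 and Theorem 2.2, $K$ is symmetric and $\mathcal L\supseteq\mathcal T$. Write $M_{ij}:V_j\to V_i$ for the blocks of a map $M$ with respect to the simple ideals.

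**Lemma 4.1.** *For such a space $\mathcal L$ the following hold.*

(i) *If $V_i$ does not have rank two, or if $\mathcal L$ is admissible, then $M_{ii}^+$ is a Jordan multiplication of $V_i$ for every $M\in\mathcal L$.*

(ii) *There are real numbers $\omega_{ij}$, for $i\ne j$, with $\omega_{ij}+\omega_{ji}=1$ and*
$$\omega_{ij}M_{ij}+\omega_{ji}M_{ji}^*=0\qquad\text{for all }M\in\mathcal L. \tag{2}$$

**Proof.** Let $u\wedge v$ be the skew-adjoint map $w\mapsto\langle v,w\rangle u-\langle u,w\rangle v$, and let $R$ be as in the preceding proof. Let $x,y$ be orthogonal primitive idempotents.

Suppose that $M\in\mathcal L$ and $\langle M^-x,y\rangle=0$. Then $W=(M^-x)\wedge x/\|x\|^2$ satisfies $Wx=M^-x$ and $Wy=0$. Apply Theorem 3.3(ii) to $M-R(W)$ with the pair $(x,y)$, and to $R(W)$ with the pair $(y,x)$. Adding the results gives $\langle M^+x,y\rangle=0$.

The functional $M\mapsto\langle M^-x,y\rangle$ is nonzero on $\mathcal L$. Hence there is a unique number $\gamma(x,y)$ with
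$$\langle M^+x,y\rangle=\gamma(x,y)\langle M^-x,y\rangle\qquad\text{for all }M\in\mathcal L. \tag{3}$$
Clearly $\gamma(y,x)=-\gamma(x,y)$. The function $\gamma$ is continuous, since locally it is a quotient computed from one fixed $M$.

Fix $x$. For $v\in x^\perp$, let $Gv$ be the orthogonal projection of $R(v\wedge x)^+x$ onto $x^\perp$. For every primitive idempotent $y\perp x$, equation (3) gives
$$\langle Gv,y\rangle=\|x\|^2\gamma(x,y)\langle v,y\rangle\qquad\text{for all }v\in x^\perp .$$
Thus $\|x\|^2\gamma(x,y)$ is an eigenvalue of the linear map $G^*$. So $\gamma(x,\cdot)$ takes finitely many values, and it is constant on every connected set of primitive idempotents orthogonal to $x$.

(i) By Lemma 1.4, it suffices to show that $\gamma(x,y)=0$ for $x,y\in V_i$. In rank one there is nothing to prove.

If the rank is at least three, choose a primitive idempotent $w\in V_i$ orthogonal to $x$ and $y$. The primitive idempotents of $V(y+w)$ form a connected set orthogonal to $x$, so $\gamma(x,y)=\gamma(x,w)$. The same holds after any permutation of $x,y,w$. Therefore
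$$\gamma(x,y)=\gamma(x,w)=-\gamma(w,x)=-\gamma(w,y)=\gamma(y,w)=\gamma(y,x)=-\gamma(x,y).$$

If $\mathcal L$ is admissible, note that $(y\wedge x)[y^\perp]=0$. Theorem 3.3(i) applies to $M=R(y\wedge x)$, and (3) gives $\gamma(x,y)=0$.

(ii) Let $i\ne j$. By (J4) and antisymmetry, $\gamma(x,y)$ has a constant value $\gamma_{ij}=-\gamma_{ji}$ for $x\in V_i$ and $y\in V_j$. With $\omega_{ij}=(1+\gamma_{ij})/2$, equation (3) reads
$$\omega_{ij}\langle My,x\rangle+\omega_{ji}\langle Mx,y\rangle=0 .$$
The primitive idempotents span each ideal, so (2) follows. $\square$

**Definition 4.1.** Let $K$ be symmetric, let $\pi=(I_1,\dots,I_p)$ be an ordered partition of $\{1,\dots,m\}$, and let $d_1,\dots,d_m>0$. Put $U_\alpha=\bigoplus_{i\in I_\alpha}V_i$, and let $D$ act as the scalar $d_i$ on $V_i$. Then $\mathcal E(\pi,d)$ is the space of all $L$ such that

(i) $L$ is block upper triangular with respect to $U_1\oplus\dots\oplus U_p$;

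(ii) $(DL)^+[U_\alpha]$ is a Jordan multiplication of $U_\alpha$ for each $\alpha$.

If $V$ is simple, the only such space is $\{L:L^+\in\mathcal T\}$.

**Theorem 4.2.** *Let $K$ be a self-dual cone of dimension $N$. Every admissible space has dimension at most $N(N+1)/2$, and the following are equivalent.*

(i) *$\mathcal L$ is admissible and $\dim\mathcal L=N(N+1)/2$.*

(ii) *$K$ is symmetric and $\mathcal L=\mathcal E(\pi,d)$ for some $\pi$ and $d$.*

**Proof.** The bound is Lemma 2.1(iii).

(ii) $\Rightarrow$ (i). The space contains $I$, since $D\in\mathcal T$. With $N_\alpha=\dim U_\alpha$, its dimension is
$$\sum_\alpha\frac{N_\alpha(N_\alpha+1)}2+\sum_{\alpha<\beta}N_\alpha N_\beta=\frac{N(N+1)}2 . \tag{4}$$

Let $L\in\mathcal E(\pi,d)$ have the $P_2'$-property. Then $\langle DLc,c\rangle=d_i\langle Lc,c\rangle>0$ for each primitive idempotent $c\in V_i$. By (1), every $(DL)[U_\alpha]$ is strongly monotone, and so it has the GUS-property.

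Complementarity holds separately in each ideal, so multiplying the slack by $D$ does not change the solution set. Hence each $L[U_\alpha]$ has the GUS-property. Solving successively for the components in $U_p,\dots,U_1$ shows that $L$ has it too.

(i) $\Rightarrow$ (ii). We already know that $K$ is symmetric. By the count (4), applied to the ideals $V_i$, the conditions in Lemma 4.1 define a space of dimension $N(N+1)/2$. That space is therefore $\mathcal L$. It remains to determine the numbers $\omega_{ij}$.

Number the ideals in any order, and fix $r\le m$. Let $B$ be the $r\times r$ matrix with zero diagonal, with $b_{ij}=\omega_{ji}$ for $i<j$, and with $b_{ij}=-\omega_{ji}$ for $i>j$. We claim that
$$b_{ij}\ge0\text{ for all }i<j\quad\Rightarrow\quad\det B\ge0. \tag{5}$$

Choose unit vectors $u_i\in K\cap V_i$, and put $Mv=\sum_{i,j\le r}b_{ij}\langle u_j,v\rangle u_i$. This map has zero diagonal blocks and satisfies (2), so $M\in\mathcal L$. Let $x\in K$ be nonzero, and let $x_i\in V_i$ be its first nonzero component. Then $x_i\in F(x)$, and $\langle Mx,x_i\rangle\ge0$ under the hypothesis of (5). So for every $t>0$, the map $M+tI$ has the $P_2'$-property and is therefore invertible. Thus $B$ has no negative eigenvalue, and (5) follows.

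Take $r=2$. If $\omega_{12}<0$, then $\omega_{21}>0$ and $\det B=\omega_{12}\omega_{21}<0$, contrary to (5). Since the numbering is arbitrary, all $\omega_{ij}$ lie in $[0,1]$.

Take $r=3$. Now (5) gives $\omega_{12}\omega_{23}\omega_{31}\ge\omega_{21}\omega_{32}\omega_{13}$. Interchanging two labels reverses this inequality. Hence, for distinct $i,j,k$,
$$\omega_{ij}\omega_{jk}\omega_{ki}=\omega_{ji}\omega_{kj}\omega_{ik}. \tag{6}$$

Write $i\lesssim j$ if $i=j$ or $\omega_{ji}>0$. Any two indices are comparable. The relation is also transitive: if $i,j,k$ are distinct, $\omega_{ji},\omega_{kj}>0$ and $\omega_{ki}=0$, then $\omega_{ik}=1$ and (6) fails. Let $I_1,\dots,I_p$ be the classes of this total preorder, in increasing order.

If $i$ lies in an earlier class than $j$, then $\omega_{ij}=0$, and (2) says that $M_{ji}=0$. Within a class all $\omega_{ij}$ are positive, and (6) yields numbers $d_i>0$ with $\omega_{ij}/\omega_{ji}=d_i/d_j$. There (2) says that the $(i,j)$ block of $(DM)^+$ vanishes. Together with Lemma 4.1(i), these are the conditions that define $\mathcal E(\pi,d)$. $\square$

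The next example shows that the assumption $I\in\mathcal L$ cannot be weakened to the assumption that $\mathcal L$ has a strongly monotone member.

**Example 4.1.** Let $K=\{(v_0,\bar v)\in\mathbb R\times\mathbb R^4:v_0\ge\|\bar v\|\}$ and $e=(1,0)$. Here $N(N+1)/2=15$.

The self-adjoint maps $H$ with $\langle Hv,v\rangle\ge0$ on $\partial K\cup\{e\}$ form a closed pointed convex cone. So there is a linear functional $\tau$ with $\tau(H)\ge6\|H\|$ on this cone, where $\|H\|$ is the operator norm. Let $J_1,J_2,J_3$ annihilate $e$ and act on $\mathbb R^4$ as left multiplication by the three imaginary quaternion units. The space
$$\{H+\tau(H)J_1+t_2J_2+t_3J_3:\ H=H^*,\ t_2,t_3\in\mathbb R\}$$
has dimension $17$, and its members with $H=I$ are strongly monotone. We show that every member $L$ with the $P_2'$-property has the GUS-property.

*First, $\tau(H)\ge6\|H\|$.* Every boundary ray of $K$ is extreme, so $\langle Hv,v\rangle>0$ on $\partial K\setminus\{0\}$. Write $L=\begin{pmatrix}h&b^T\\ b&G\end{pmatrix}$ and suppose that $h\le0$. Testing on $(1,\pm u)$ with $\|u\|=1$ shows that $G$ is strongly monotone. For $w=-G^{-1}b$ and $0\le t\le1$,
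$$\langle L(1,tw),(1,tw)\rangle=h-(2t-t^2)\langle Gw,w\rangle\le0 .$$
So the segment from $e$ to $(1,w)$ misses $\partial K$, and $(1,w)\in K$. But $L(1,w)=(h-\langle Gw,w\rangle)e\in-K$, contrary to $P_2'$. Thus $h>0$, and the inequality follows.

*Existence.* If $q\in K$ and $x$ solves $LCP(L,q)$, then $\langle Lx,v\rangle=-\langle q,v\rangle\le0$ on $F(x)$, so $x=0$. Hence Theorem 1.1(iii) applies.

*Uniqueness.* Let $x\ne x'$ solve the same problem, with slacks $y,y'$, and put $z=x-x'$. Then
$$-\langle Hz,z\rangle=\langle x,y'\rangle+\langle x',y\rangle\ge0,$$
so $z\notin\pm\partial K$. If $z\in\operatorname{int}K$, then $y=0$ and $Lz=-y'\in-K$, contrary to $P_2'$. The same argument applies to $-z$. So $\Delta(z)>0$, where $\Delta(v)=\|\bar v\|^2-v_0^2$.

It follows that $\|L^-z\|\ge6\|H\|\|z\|/\sqrt2$. Since $L^-z\perp e$,
$$\Delta(Lz)\ge\bigl((3\sqrt2-1)^2-1\bigr)\|H\|^2\|z\|^2\ge9\|H\|^2\|z\|^2>0 .$$
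Thus neither $x-x'$ nor $y-y'$ lies in $\pm K$, and all four vectors are nonzero. We can write
$$x=\alpha(1,u),\quad y=\beta(1,-u),\quad x'=\alpha'(1,u'),\quad y'=\beta'(1,-u'),$$
with positive coefficients and unit vectors $u,u'$. With $\kappa=1-\langle u,u'\rangle$, we have $\Delta(z)=2\alpha\alpha'\kappa$ and $\Delta(Lz)=2\beta\beta'\kappa$. Therefore
$$-\langle Hz,z\rangle=(\alpha\beta'+\alpha'\beta)\kappa\ge\sqrt{\Delta(z)\Delta(Lz)}\ge3\|H\|\|z\|\sqrt{\Delta(z)} .$$

Now choose $z'=(\pm\|\bar z\|,\bar z)\in\pm\partial K$ so that $\|z'-z\|=\|\bar z\|-|z_0|\le\sqrt{\Delta(z)}$. Since $\langle Hz',z'\rangle>0$,
$$-\langle Hz,z\rangle<\langle H(z'-z),z'+z\rangle\le(1+\sqrt2)\|H\|\|z\|\sqrt{\Delta(z)} .$$
The last two estimates contradict each other.

## 5. The Lyapunov transformation $L_A$

We return to $V=S^n$ and $N=n(n+1)/2$. Since $L_A^*=L_{A^T}$, the space $\mathcal E$ of the introduction equals $\{L:L^+\in\mathcal T\}$, and it has dimension $N(N+1)/2$.

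**Theorem 5.1.** *Let $n\ge2$, and let $\mathcal L$ be a linear space of transformations of $S^n$.*

(i) *For $L=L_A+W\in\mathcal E$, each of the $P_2'$ and $P_2$-properties is equivalent to positive definiteness of $A+A^T$.*

(ii) *If $\mathcal L$ contains $L_A$ for all $A\in\mathbb R^{n\times n}$ and $\mathcal L\not\subseteq\mathcal E$, then some member of $\mathcal L$ has the $P_2'$-property but neither the GUS nor the $P_2$-property.*

(iii) *The same conclusion holds if $I\in\mathcal L$, $\dim\mathcal L\ge N(N+1)/2$ and $\mathcal L\ne\mathcal E$. If moreover $n\ge3$, that member can be chosen strictly copositive and singular.*

**Proof.** (i) As in [1, Theorem 3.3], we test on matrices of rank one. For $X=uu^T$ with $\|u\|=1$,
$$XL(X)X=\langle L(X),X\rangle X=2(u^TAu)X .$$
So $P_2'$ forces $A+A^T\succ0$. This in turn makes $L$ strongly monotone, which gives $P_2$ by Theorem 1.1(i). Finally, $P_2$ implies $P_2'$.

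(ii) Since $P_2$ implies GUS, it suffices to show that an admissible space containing all $L_A$ lies in $\mathcal E$. Let $M$ belong to such a space, and let $u,v$ be orthonormal. Put
$$x=uu^T,\qquad y=vv^T,\qquad z=uv^T+vu^T,\qquad A=vu^T-uv^T .$$
Then $V_{xy}=\mathbb Rz$, the map $L_A$ is skew-adjoint, and $L_A(x)=z$. Choose $t$ with $\langle(M^-+tL_A)x,z\rangle=0$. The skew-adjoint part of $M+tL_A$ then compresses to zero on the plane $\mathbb Rx\oplus\mathbb Rz$, and its self-adjoint part is $M^+$. Theorem 3.3(i) gives $\langle M^+x,y\rangle=0$. By Lemma 1.4, $M\in\mathcal E$.

(iii) The algebra $S^n$ is simple, so Theorem 4.2 shows that $\mathcal L$ is not admissible. Let $n\ge3$ and suppose that $\mathcal L$ is regular. Lemma 2.1 gives $\dim\mathcal L=\dim\mathcal E$, and Lemma 4.1(i) gives $\mathcal L\subseteq\mathcal E$. This contradicts $\mathcal L\ne\mathcal E$. $\square$

**Remark 5.1.** A singular transformation fails even the $P$-property, which requires $X=0$ whenever $XL(X)=L(X)X\preceq0$. So for $n\ge3$, $\mathcal E$ is also the unique space of largest dimension that contains $I$ and on which $P_2'$ implies $P$.

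The restriction $n\ge3$ in the last assertion of Theorem 5.1 is necessary.

**Example 5.1.** In suitable orthonormal coordinates, the semidefinite cone in $S^2$ is $\{(v_0,\bar v)\in\mathbb R\times\mathbb R^2:v_0\ge\|\bar v\|\}$. Fix $g\in\mathbb R^2$ with $\|g\|\le1$, and consider the maps
$$L=\begin{pmatrix}a&p^T\\ q&aI+\Omega+g(q-p)^T\end{pmatrix},\qquad a\in\mathbb R,\quad p,q\in\mathbb R^2,\quad \Omega^T=-\Omega .$$
They form a six-dimensional space containing $I$, which equals $\mathcal E$ only when $g=0$.

For a unit vector $u$, put $2s=\langle q+p,u\rangle$, $2r=\langle q-p,u\rangle$ and $\theta=\langle g,u\rangle$. If $L$ is strictly copositive, testing on $(1,\pm u)$ gives $a+\theta r>|s|$. The compression of $L$ to the plane spanned by $(1,0)$ and $(0,u)$ then has determinant
$$(a+\theta r)^2-s^2+(1-\theta^2)r^2>0 .$$
Every vector lies in such a plane, so $L$ is invertible. Hence all these spaces are regular.

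## 6. Concluding remarks

Among linear spaces, the equivalence of $P_2'$ and $P_2$ for Lyapunov transformations extends to $\mathcal E$ and no further. Among self-dual cones, admissible spaces of dimension $N(N+1)/2$ exist exactly for the symmetric ones. We leave two questions open.

The first concerns the next largest spaces on $S^n$. For $A\in S^{n-1}$ and $a\in\mathbb R$, take the self-adjoint maps
$$\begin{pmatrix}X_1&p\\ p^T&t\end{pmatrix}\longmapsto\begin{pmatrix}AX_1+X_1A&ap\\ ap^T&at\end{pmatrix},$$
and add to them all skew-adjoint maps. The resulting space contains $I$, is not contained in $\mathcal E$, and has dimension $\dim\mathcal E-(n-1)$. The rank one test shows that $P_2'$ implies strong monotonicity on it. Is every admissible space of larger dimension contained in $\mathcal E$?

The second is suggested by Example 4.1, which concerns a second-order cone. On $S^n$, does the bound $N(N+1)/2$ remain valid if the identity is replaced by an arbitrary transformation with the $P_2'$-property?
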